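# Exact Limits on the Convergence of Distributed Actor-Critic Methods with Position-Dependent Consensus Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed actor-critic algorithm of Pennesi and Paschalidis comes with the guarantee that the norm of the average reward gradient has lower limit zero. We determine how far this guarantee extends to consensus weights that depend on the agents' samples, as they do when mobile agents communicate within a radius. We treat uniformly ergodic finite problems, TD(1) critics with nondegenerate features, scalar weights, bounded intercommunication intervals, no delays, and common polynomial stepsizes. A position-based weight rule that treats all agents alike, and lets co-located agents communicate, preserves the guarantee on every problem if and only if it is doubly stochastic at every configuration. For any other such rule and any $\epsilon>0$ there is a problem with rewards in $\{0,1\}$ on which, with actor steps of order $1/k$, a lone agent's average reward tends to 1 while that of the communicating agents is asymptotically at most $\epsilon$. If the baseline is dropped from the actor, the guarantee holds for all weights of imbalance at most $\rho$ and all Fisher matrices of condition number at most $\kappa$ if and only if $(\sqrt\rho-1)(\sqrt\kappa-1)\le2$. The original actor needs $\rho=1$, and a natural gradient actor needs no restriction on $\rho$ or $\kappa$.**

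***Index Terms*—Actor-critic methods, consensus, state-dependent communication, stochastic approximation, mobile sensor networks.**

## I. INTRODUCTION

We study a team of agents that explore copies of one *Markov Decision Problem (MDP)* and average their policy parameters with those of their neighbors. When the agents move, the trajectory that produces an agent's gradient estimate also decides who hears that estimate, and with what weight.

The *Distributed Actor-Critic (D-AC)* algorithm of Pennesi and Paschalidis [1] was designed for such teams. It combines the actor-critic method of [2] with the consensus scheme of [3]. Theorem III.1 of [1] states that, with a TD(1) critic, every agent's gradient norm has lower limit zero. It allows row-stochastic weights subject only to standard connectivity conditions, and the application in [1] selects neighbors by distance.

Our main contribution is to find the exact extent of this guarantee for sample-dependent weights, under Assumptions A–C below.

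1. Without a further hypothesis on the weights the theorem is false. It fails on a problem with two states and two actions (Prop. IV.3).
2. Among position rules that treat the agents alike, it holds for the doubly stochastic rules and for no others (Thm. IV.6). In particular, with three or more agents on a grid, equal-neighbor averaging has a counterexample at every radius that is at least the grid spacing and less than the diameter (Cor. IV.7).
3. Dropping one term from the actor makes the method tolerate unequal weights up to the sharp threshold $(\sqrt\rho-1)(\sqrt\kappa-1)=2$. Here $\rho$ bounds the ratio between the agents' influences on the consensus value, and $\kappa$ bounds the condition number of the Fisher matrix (Thms. III.4 and IV.5).

The closest earlier work is by Morral, Bianchi, and Fort [4]. They compute the mean field of distributed stochastic approximation when the weights may be correlated with the observations, and the fact that such correlation changes the mean field is contained in their analysis. Their model has no Markov state and no critic. For weights independent of the observations, they show that double stochasticity in expectation suffices. The actor-critic analysis of [5] uses a similar condition, again with an independence assumption. Every position rule below is doubly stochastic in steady-state expectation and all agents have the same objective, so neither property prevents failure. Communication that depends on the iterates [6] and Markov noise [7] have both been analyzed under the assumption of double stochasticity.

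For a single agent, it is known that weighting states incorrectly can misdirect a policy gradient [8]. The two modified actors we examine are also known: they come from [9] and from [10], [11], and multi-agent natural actors appear in [12]. To our knowledge, the necessity result and the threshold are new.

Sec. II fixes the model, Sec. III proves the sufficient conditions, and Sec. IV constructs the matching examples. We conclude in Sec. V.

*Notational Conventions:* Vectors are columns, a prime denotes transpose, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e$ is the all-ones vector. The symbol $\omega$ denotes a constant in $(0,1)$. In statements that hold with probability one (w.p.1), the constants in $O(\cdot)$ may depend on the sample path.

## II. PRELIMINARIES

A *problem* consists of finite state and action spaces $\mathcal X$ and $\mathcal U$, transition probabilities $p(y|x,u)$, a reward $c(x,u)$, a distinguished state $0$, and randomized policies $\mu_\theta(u|x)$, $\theta\in\mathbb R^n$. Let $\mathbf P[\theta]$ be the state transition matrix under $\mu_\theta$. We write $\pi_\theta(x)$ and $\eta_\theta(x,u)$ for the stationary probabilities and $E_\theta$ for steady-state expectation. The features are those of [1]:
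$$\psi_\theta(x,u)=\nabla_\theta\ln\mu_\theta(u|x),\qquad \phi_\theta(x,u)=\big(\psi_\theta(x,u),\,1_{\{x\ne0\}}\big).$$
Let $\mathbf G(\theta)=E_\theta[\psi_\theta\psi_\theta']$ be the Fisher matrix. Since $\psi_\theta$ has zero mean given the state,
$$\mathbf M(\theta):=E_\theta[\phi_\theta\phi_\theta']=\operatorname{diag}\big(\mathbf G(\theta),\,1-\pi_\theta(0)\big).$$

**Assumption A**

(a) The probabilities $\mu_\theta(u|x)$ are positive and twice differentiable in $\theta$. The function $\psi_\theta$ and its derivative are bounded.

(b) The state and state-action chains are irreducible and aperiodic for each $\theta$. For some $L$ and $\epsilon_0>0$, we have $(\mathbf P[\theta_1]\cdots\mathbf P[\theta_L])_{x0}\ge\epsilon_0$ for all $x,\theta_1,\dots,\theta_L$.

(c) The matrices $\mathbf M(\theta)$ are uniformly positive definite.

This implies Assumption A of [1]. Part (c) is the feature independence condition of [2].

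Let $\bar\alpha(\theta)=E_\theta[c]$ be the average reward, and let $V_\theta$ be the differential reward, normalized by $V_\theta(0)=0$. Set $Q_\theta(x,u)=c(x,u)-\bar\alpha(\theta)+\sum_yp(y|x,u)V_\theta(y)$.

**Theorem II.1 (Average Reward Gradient, [2], [9])** *Under Assumption A(a)–(b), $\nabla\bar\alpha(\theta)=E_\theta[Q_\theta\psi_\theta]$.*

The coefficients of the projection of $Q_\theta$ onto the features are therefore
$$\bar{\mathbf r}(\theta)=\mathbf M(\theta)^{-1}E_\theta[\phi_\theta Q_\theta]=\Big(\mathbf G(\theta)^{-1}\nabla\bar\alpha(\theta),\ E_\theta[V_\theta(X)\mid X\ne0]\Big).\tag{1}$$
By A(a), $\mathbf P[\theta]$ is Lipschitz in $\theta$. By A(b), the chains mix at a uniform geometric rate, so their fundamental matrices are uniformly bounded. Hence $\eta_\theta$, $\bar\alpha$, $Q_\theta$, and $\nabla\bar\alpha$ are bounded and Lipschitz in $\theta$. By A(c), so are $\mathbf G^{-1}$ and $\bar{\mathbf r}$.

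## III. THE D-AC METHOD WITH SAMPLE-DEPENDENT WEIGHTS

There are $N$ agents, with arbitrary deterministic initial conditions. At time $k$, agent $i$ has parameter $\theta_k^i$ and state-action pair $S_k^i=(X_k^i,U_k^i)$. Let $S_k=(S_k^1,\dots,S_k^N)$, and let $\mathcal F_k$ be the history up to time $k$. Given $\mathcal F_k$, the pairs $S_{k+1}^i$ are independent, with laws $p(x|S_k^i)\mu_{\theta_k^i}(u|x)$.

### A. Critic update

Every agent runs the TD(1) critic of [1], [2]. Omitting the agent index,
$$\begin{aligned}
\alpha_{k+1}&=\alpha_k+\gamma_k\big(c(S_{k+1})-\alpha_k\big),\qquad \mathbf r_{k+1}=\mathbf r_k+\gamma_kd_k\mathbf Z_k,\\
d_k&=c(S_k)-\alpha_k+\mathbf r_k'\big(\phi_{\theta_k}(S_{k+1})-\phi_{\theta_k}(S_k)\big),\\
\mathbf Z_{k+1}&=1_{\{X_{k+1}\neq0\}}\mathbf Z_k+\phi_{\theta_k}(S_{k+1}).
\end{aligned}$$

### B. Actor update

The actors follow
$$\theta_{k+1}^i=\sum_j(\mathbf A_k)_{ij}\theta_k^j+\beta_k\,\mathbf s_{\theta_k^i}(\mathbf r_k^i;S_{k+1}^i).\tag{2}$$
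Writing $\hat{\mathbf r}$ for the first $n$ entries of $\mathbf r$, we compare three directions:

- the *original actor* of [1], $\mathbf s_\theta=\Gamma(\mathbf r)(\mathbf r'\phi_\theta)\psi_\theta$;
- the *advantage actor*, $\mathbf s_\theta=\Gamma(\mathbf r)(\hat{\mathbf r}'\psi_\theta)\psi_\theta$, which drops the baseline $r_{n+1}1_{\{x\ne0\}}$;
- the *natural actor*, $\mathbf s_\theta=\Gamma(\mathbf r)\hat{\mathbf r}$.

We write $\bar{\mathbf s}_\theta$ for the direction evaluated at $\mathbf r=\bar{\mathbf r}(\theta)$. For the first two actors, $E_\theta[\bar{\mathbf s}_\theta]=\Gamma(\bar{\mathbf r}(\theta))\nabla\bar\alpha(\theta)$.

The row-stochastic matrix $\mathbf A_k$ need only be $\mathcal F_{k+1}$-measurable, so it may depend on everything observed so far. With the original actor, (2) is the case of [1, Eq. (11)] with scalar weights, no delays, and common stepsizes.

### C. Convergence

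**Assumption B** There are a constant $A>0$, an integer $B$, and a strongly connected directed graph on the agents such that, on every possible sample path:

(a) the diagonal entries and the nonzero entries of each $\mathbf A_k$ are at least $A$;

(b) for each arc $(j,i)$, we have $(\mathbf A_k)_{ij}>0$ at least once in any $B$ consecutive steps.

**Assumption C**

(a) $\gamma_k=\gamma(k+1)^{-a}$ and $\beta_k=\beta(k+1)^{-b}$, where $\beta,\gamma>0$ and $1/2<a<b\le1$.

(b) The function $\Gamma$ is positive and Lipschitz, and $\|\mathbf r\|\Gamma(\mathbf r)$ is bounded.

An example is $\Gamma(\mathbf r)=1/(1+\|\mathbf r\|)$. The lower bound on $\|\mathbf r\|\Gamma(\mathbf r)$ imposed in [1] can only apply away from $\mathbf r=\mathbf 0$, and it plays no role here. Throughout, $\sigma=\frac14\min\{a-\frac12,\,b-a\}$.

We use the following standard fact about consensus ([3]; see also [13]). Under Assumption B there are probability vectors $\Phi_k$, with entries bounded away from zero, such that
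$$\|\mathbf A_t\cdots\mathbf A_k-\mathbf e\Phi_k'\|\le C\omega^{t-k},\qquad t\ge k.\tag{3}$$
The constants depend only on $N,A,B$. Consequently $\Phi_k'=\Phi_{k+1}'\mathbf A_k$.

We call $\Phi_k^i$ the *influence* of agent $i$. The weights have *imbalance at most $\rho$* if, for some constant $\underline\Phi>0$, we always have $\underline\Phi\le\Phi_k^i\le\rho\underline\Phi$. Imbalance 1 means that every $\mathbf A_k$ is doubly stochastic.

The next three lemmas adapt standard arguments [2], [3], [14]. We prove them because $\Phi_k$ now depends on future samples. Let $\mathbf y_k=\sum_i\Phi_k^i\theta_k^i$.

**Lemma III.1** *Under Assumptions A(a), B, and C,*
$$\mathbf y_{k+1}=\mathbf y_k+\beta_k\sum_i\Phi_{k+1}^i\,\mathbf s_{\theta_k^i}(\mathbf r_k^i;S_{k+1}^i),$$
*and $\|\theta_k^i-\mathbf y_k\|+\|\mathbf y_{k+1}-\mathbf y_k\|=O(\beta_k)$ with a deterministic constant.*

*Proof:* The identity follows from $\Phi_k'=\Phi_{k+1}'\mathbf A_k$. The directions are bounded by A(a) and C(b). Unrolling both recursions and applying (3) gives $\|\theta_k^i-\mathbf y_k\|=O(\omega^k+\sum_{t<k}\omega^{k-t}\beta_t)=O(\beta_k)$. ∎

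Let $\ell=\ell_k=\lfloor\log_2k\rfloor^2$, so that $\omega^\ell$ decays faster than every power of $k$.

**Lemma III.2** *Assume A(a)–(b), B, and C. For large $k$, let $F_k(\theta)$ be a function of $\theta$ and $S_{k-\ell},\dots,S_{k+\ell}$ whose magnitude and Lipschitz constant in $\theta$ are $O(\ell)$. Let $\bar F_k(\theta)$ be its mean when the agents are independent and in steady state under $\mu_\theta$. Then, w.p.1,*
$$\sum_{t\ge k}\gamma_t\big(F_t(\mathbf y_t)-\bar F_t(\mathbf y_t)\big)$$
*converges and is $O(k^{-3\sigma})$. The same holds with $\beta_t$ in place of $\gamma_t$.*

*Proof:* Consider a block $2^j\le k<2^{j+1}$, on which $\ell=j^2$, and put $\tilde\theta_k=\theta^1_{k-2\ell}$. By Lemma III.1, $\mathbf y_k$ and all $\theta_t^i$ with $|t-k|\le2\ell$ lie within $O(\ell\beta_k)$ of $\tilde\theta_k$. The function $\bar F_k$ is $O(\ell^2)$-Lipschitz. Hence $F_k(\mathbf y_k)-\bar F_k(\mathbf y_k)$ differs by $O(\ell^3\beta_k)$ from
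$$\zeta_k=F_k(\tilde\theta_k)-\bar F_k(\tilde\theta_k).$$

Given $\mathcal F_{k-2\ell}$, couple the next $3\ell$ transitions with those of agents who all use $\tilde\theta_k$. The coupling fails with probability $O(\ell^2\beta_k)$. At time $k-\ell$, the law of the latter agents is within $O(\omega^\ell)$ of steady state. Thus $E[\zeta_k|\mathcal F_{k-2\ell}]=O(\ell^3\beta_k)$. The errors so far contribute $O(j^62^{j(1-a-b)})=O(2^{-3\sigma j})$ over the block.

The variables $\zeta_k-E[\zeta_k|\mathcal F_{k-2\ell}]$ are $O(\ell)$ and $\mathcal F_{k+\ell}$-measurable. They are therefore martingale differences along each residue class modulo $3\ell$. By Doob's inequality, their largest weighted partial sum in the block has $L^2$ norm $O(j^42^{j(1/2-a)})=O(j^42^{-4\sigma j})$. By Chebyshev's inequality and the Borel–Cantelli lemma, this maximum is eventually at most $2^{-3\sigma j}$. Summing over blocks completes the proof. ∎

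**Lemma III.3** *Under Assumptions A–C, $\mathbf r_k^i-\bar{\mathbf r}(\mathbf y_k)=O(k^{-\sigma})$ w.p.1, and hence*
$$\mathbf y_{k+1}=\mathbf y_k+\beta_k\sum_i\Phi_{k+1}^i\,\bar{\mathbf s}_{\mathbf y_k}(S_{k+1}^i)+O(\beta_kk^{-\sigma}).\tag{4}$$
*This remains true if A(c) is replaced by the following condition, which we call A(c′): $\bar{\mathbf r}$ is bounded and Lipschitz, and $\mathbf M(\mathbf y_k)\succeq c_0k^{-\sigma}\mathbf I$ for some $c_0>0$ and all $k\ge1$.*

*Proof:* We begin with a deterministic fact. Let $0\le p\le\sigma$ and $p<\bar p<3\sigma$. Suppose
$$\mathbf x_{k+1}=\mathbf x_k+\gamma_k\big[-\mathbf M_k\mathbf x_k+\mathbf N_k\mathbf x_k+\mathbf n_k+(1+\|\mathbf x_k\|)O(k^{-\bar p})\big].\tag{5}$$
Assume that the $\mathbf M_k\succeq c_0k^{-p}\mathbf I$ are bounded and symmetric, and that $\mathbf N_k,\mathbf n_k=O(\ell)$. Assume also that the tails $\mathbf T_k=\sum_{t\ge k}\gamma_t\mathbf N_t$ and $\mathbf t_k=\sum_{t\ge k}\gamma_t\mathbf n_t$ are $O(k^{-3\sigma})$. We claim that $\mathbf x_k=O(k^{p-\bar p})$.

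To see this, set $\tilde{\mathbf x}_k=(\mathbf I+\mathbf T_k)\mathbf x_k+\mathbf t_k$. Then
$$\begin{aligned}\tilde{\mathbf x}_{k+1}-\tilde{\mathbf x}_k&=(\mathbf I+\mathbf T_{k+1})(\mathbf x_{k+1}-\mathbf x_k)-\gamma_k(\mathbf N_k\mathbf x_k+\mathbf n_k)\\&=-\gamma_k\mathbf M_k\tilde{\mathbf x}_k+\gamma_k(1+\|\tilde{\mathbf x}_k\|)O(k^{-\bar p}).\end{aligned}$$
For large $k$ this gives $\|\tilde{\mathbf x}_{k+1}\|\le(1-\frac{c_0}2\gamma_kk^{-p})\|\tilde{\mathbf x}_k\|+O(\gamma_kk^{-\bar p})$. Since $a+p<1$, the claim follows by induction.

Now fix an agent and omit its index. Note that $\beta_k=\gamma_kO(k^{-4\sigma})$. By Lemma III.2, the error $\alpha_k-\bar\alpha(\mathbf y_k)$ satisfies (5) with $\mathbf M_k=1$, $\mathbf N_k=0$, $p=0$, and $\bar p=5\sigma/2$. It is therefore $O(k^{-5\sigma/2})$.

For the remaining iterates, write $\phi_t=\phi_\theta(S_t)$ and define
$$\mathbf z_k(\theta)=\sum_{t=k-\ell}^k\phi_t1_{\{X_{t+1},\dots,X_k\ne0\}},\qquad \mathbf H_k(\theta)=\mathbf z_k(\phi_k-\phi_{k+1})',$$
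$$\mathbf h_k(\theta)=\mathbf z_k\big(c(S_k)-\bar\alpha(\theta)\big)-\mathbf H_k\bar{\mathbf r}(\theta).$$
Let $T=\min\{t\ge1:X_t=0\}$, which has geometric tails. By stationarity, up to errors $O(\omega^\ell)$,
$$E_\theta[\mathbf H_k]=E_\theta[\phi_0(\phi_0-\phi_T)']=\mathbf M(\theta),$$
$$E_\theta\big[\mathbf z_k(c(S_k)-\bar\alpha)\big]=E_\theta\Big[\phi_0\sum_{t=0}^{T-1}(c(S_t)-\bar\alpha)\Big]=E_\theta[\phi_\theta Q_\theta].$$
The first line uses the fact that $\phi_\theta$ has zero conditional mean at state $0$. By (1), $E_\theta[\mathbf h_k]=O(\omega^\ell)$.

By A(b) and Lemma III.1, at any sufficiently late time the agent is at $0$ after $L$ more steps with conditional probability at least $\epsilon_0/2$. So, w.p.1, it visits $0$ during $[k-\ell,k]$ for all large $k$, and then $\mathbf Z_k=\mathbf z_k(\mathbf y_k)+O(\ell^2\beta_k)$. With $\mathbf x_k=\mathbf r_k-\bar{\mathbf r}(\mathbf y_k)$, we obtain
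$$d_k\mathbf Z_k=\mathbf h_k(\mathbf y_k)-\mathbf H_k(\mathbf y_k)\mathbf x_k+(1+\|\mathbf x_k\|)O(k^{-2\sigma}).$$
Lemma III.2, applied to $\mathbf H_k$ and $\mathbf h_k$, now gives (5) with $\mathbf M_k=\mathbf M(\mathbf y_k)$, $p=\sigma$, and $\bar p=2\sigma$. This proves the first assertion, and (4) follows from Lemma III.1. ∎

**Theorem III.4 (Sufficient Conditions)** *Let Assumptions A–C hold. Suppose that the weights have imbalance at most $\rho$ and that every $\mathbf G(\theta)$ has condition number at most $\kappa$. Then*
$$\liminf_{k\to\infty}\|\nabla\bar\alpha(\theta_k^i)\|=0\quad\text{for all }i,\text{ w.p.1},\tag{6}$$
*in each of the following cases:*

*(a) the original actor, if $\rho=1$;*

*(b) the advantage actor, if $(\sqrt\rho-1)(\sqrt\kappa-1)\le2$;*

*(c) the natural actor, for all $\rho$ and $\kappa$.*

*Proof:* Let $\Delta$ be the set of probability vectors with entries in $[\underline\Phi,\rho\underline\Phi]$. Put $\mathbf g=\nabla\bar\alpha(\theta)$ and
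$$F_k(\theta)=\min_{\Phi\in\Delta}\sum_i\Phi^i\,\mathbf g'\bar{\mathbf s}_\theta(S_{k+1}^i).$$
This function is bounded and Lipschitz in $\theta$, and its steady-state mean $\bar F$ does not depend on $k$. By (4),
$$\bar\alpha(\mathbf y_{k+1})\ge\bar\alpha(\mathbf y_k)+\beta_k\big(F_k(\mathbf y_k)-O(k^{-\sigma})\big).$$
It suffices to show that $\bar F(\theta)\ge c_1\|\mathbf g\|^2$ for some $c_1>0$. Indeed, if $\|\nabla\bar\alpha(\mathbf y_k)\|$ then had a positive lower limit, Lemma III.2 and $\sum\beta_k=\infty$ would make the bounded sequence $\bar\alpha(\mathbf y_k)$ diverge. Lemma III.1 transfers the conclusion to $\theta_k^i$.

The factor $\Gamma(\bar{\mathbf r}(\theta))$ is bounded away from zero, so we omit it. In case (c), $\bar F=\mathbf g'\mathbf G^{-1}\mathbf g$ and $\mathbf G$ is bounded. For the other two actors, $\bar F=\|\mathbf g\|^2$ whenever $\Delta=\{\mathbf e/N\}$. This settles (a), and it settles (b) when $N\underline\Phi=1$.

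Consider (b) with $N\underline\Phi<1$, and let $\xi=(\mathbf g'\psi_\theta)(\psi_\theta'\mathbf G^{-1}\mathbf g)$. Then $E_\theta[\xi]=\|\mathbf g\|^2$. The Cauchy–Schwarz inequality and Kantorovich's inequality [15] give
$$E_\theta|\xi|\le\sqrt{(\mathbf g'\mathbf G\mathbf g)(\mathbf g'\mathbf G^{-1}\mathbf g)}\le\frac{\kappa+1}{2\sqrt\kappa}\|\mathbf g\|^2.$$
Giving weight $\underline\Phi$ to positive terms and $\rho\underline\Phi$ to negative ones shows that
$$F_k\ge\frac{\underline\Phi}2\sum_i\Big[(\rho+1)\xi(S_{k+1}^i)-(\rho-1)|\xi(S_{k+1}^i)|\Big].\tag{7}$$
The right side has nonnegative mean if $(\rho-1)(\kappa+1)\le2\sqrt\kappa(\rho+1)$. This rearranges to $\rho(\sqrt\kappa-1)^2\le(\sqrt\kappa+1)^2$, which is the condition in (b).

It remains to find slack in (7). Let $\mathbf g\ne\mathbf 0$. Some pair $s$ satisfies $\eta_\theta(s)\xi(s)\ge\|\mathbf g\|^2/(|\mathcal X||\mathcal U|)$. Since $\xi=O(\|\mathbf g\|^2)$, its probability $\eta_\theta(s)$ is bounded below uniformly in $\theta$. When all agents are at $s$, the two sides of (7) differ by $(1-N\underline\Phi)\xi(s)$. Hence
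$$\bar F\ge(1-N\underline\Phi)\,\eta_\theta(s)^N\xi(s)\ge c_1\|\mathbf g\|^2.\qquad∎$$

## IV. POSITION-BASED WEIGHTS IN A MOBILE SENSOR NETWORK

We now show that Theorem III.4 cannot be improved, even if the weights depend only on where the agents stand. Let $\mathcal S$ be a finite mission space. Each state has a position in $\mathcal S$. Several states may share a position, since a state can also record internal variables such as a capacity.

A *position rule* assigns to each configuration $\mathbf z\in\mathcal S^N$ a row-stochastic matrix $\mathbf W(\mathbf z)$ with positive diagonal. We require that relabeling the agents permute the rows and columns of $\mathbf W$ accordingly. We also require $\mathbf W$ to be entrywise positive when all agents share a position. The algorithm uses $\mathbf A_k=\mathbf W(\mathbf z_k)$, where $\mathbf z_k$ now lists the positions of $X_k^1,\dots,X_k^N$. Assumption B is understood to hold from every initial state.

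### A. The mean actor direction

For independent agents in steady state under $\mu_\theta$, define the *mean influence*
$$w_\theta(x,u)=N\,E_\theta[\Phi_0^1\mid S_0^1=(x,u)].$$
It is positive, and $E_\theta[w_\theta]=1$ by symmetry. Let $\mathbf G_w=E_\theta[w_\theta\psi_\theta\psi_\theta']$.

**Lemma IV.1** *Let the weights come from a position rule. Assume A–C, possibly with A(c′) in place of A(c), and let $b=1$. Then $\mathbf y_{k+1}=\mathbf y_k+\beta_k\mathbf f(\mathbf y_k)+\varepsilon_k$, where $\sum_k\varepsilon_k$ converges w.p.1. For the original actor,*
$$\mathbf f(\theta)=\Gamma(\bar{\mathbf r})\Big(\mathbf G_w\mathbf G^{-1}\nabla\bar\alpha+\bar r_{n+1}E_\theta[w_\theta1_{\{X\ne0\}}\psi_\theta]\Big).\tag{8}$$
*For the advantage actor the second term is absent. For a lone agent, both actors have $\mathbf f=\Gamma(\bar{\mathbf r})\nabla\bar\alpha$.*

*Proof:* In (4), replace $\Phi_{k+1}'$ by $\mathbf e'\mathbf A_{k+\ell}\cdots\mathbf A_{k+1}/N$. By (3) the error is $O(\omega^\ell)$. Lemma III.2 applies to the resulting sum over agents. By symmetry, its steady-state mean is $E_\theta[w_\theta\bar{\mathbf s}_\theta]+O(\omega^\ell)$, and (1) gives (8). The remaining errors are summable because $b=1$. For a lone agent, $N=1$ and $w_\theta\equiv1$. ∎

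This locates the gap in [1] for such weights. The proof there shows that the consensus correction in the actor update tends to zero. That correction has the same order as the gradient step, however, and it can change the mean direction.

**Lemma IV.2** *Let $f:\mathbb R\to\mathbb R$ be bounded and continuous, and let $x_{k+1}=x_k+\beta_kf(x_k)+\varepsilon_k$ with $\sum\varepsilon_k$ convergent. If $f<0$ on $[x^*,\infty)$, then $\limsup x_k\le x^*$. If $f>0$ on $(-\infty,x^*]$, then $\liminf x_k\ge x^*$.*

*Proof:* The sequence $\tilde x_k=x_k+\sum_{t\ge k}\varepsilon_t$ has increments $\beta_kf(x_k)$, and $\tilde x_k-x_k\to0$. Fix $\epsilon>0$. For large $k$ the increments are at most $\epsilon$, and they are negative whenever $\tilde x_k\ge x^*+\epsilon$. If $\tilde x_k$ stayed above this level, it would converge to a point where $f<0$, contradicting $\sum\beta_k=\infty$. So it falls below the level and never again exceeds $x^*+2\epsilon$. The second claim is symmetric. ∎

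Our examples use one auxiliary device. A *wheel with phase $\vartheta$* is an additional action component $j\in\{0,1,2\}$, drawn independently of the other components with probability
$$\tfrac2{27}\big(2+\cos(\vartheta-2\pi j/3)\big)^2.$$
It affects neither rewards nor transitions. These probabilities are positive and sum to one, and the score and its derivative are bounded. The Fisher information in $\vartheta$ is $\frac8{27}\sum_j\sin^2(\vartheta-2\pi j/3)=\frac49$.

### B. A two-state example

Fix $N\ge2$, $0<\tau\le1/3$, and $0<\nu<1/6$. Let $\mathcal X=\mathcal S=\mathcal U=\{0,1\}$, and use the Gibbs policy $\mu_\theta(1|x)=q=e^\theta/(1+e^\theta)$. The next state is 1 with probability $m(u)=\nu+(1-2\nu)u$. The reward is
$$c(x,u)=u+K\big(m(u)-x\big),\qquad K=\frac4{3\nu(1-2\nu)\tau_N},\qquad\tau_N=\tau\Big(1-\frac1N\Big).$$
The term containing $K$ has zero steady-state mean, so $\bar\alpha(\theta)=q$ and $\nabla\bar\alpha=q(1-q)$.

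All agents communicate at every step, and those at position 1 receive slightly more weight:
$$\mathbf W(\mathbf z)=\tfrac12\big(\mathbf I+\mathbf e\,\mathbf p(\mathbf z)'\big),\qquad p_i(\mathbf z)=\frac1N\Big(1+\tau\Big(z_i-\frac1N\sum_jz_j\Big)\Big).$$

**Proposition IV.3** *These weights satisfy Assumption B and have imbalance at most $(1+\tau)/(1-\tau)$. Run the original actor under Assumption C with $b=1$. Suppose either that $\beta$ is sufficiently small, or that a wheel with phase $\theta$ is appended to the action; in the latter case Assumption A holds and $\beta$ is arbitrary. Then, w.p.1, every limit point of $\bar\alpha(\theta_k^i)$ lies in $[\nu,6\nu]$, so (6) fails. A lone agent has $\bar\alpha(\theta_k)\to1$ w.p.1.*

*Proof:* Assumptions A(a)–(b) and B are immediate. Write $\pi_1=\nu+(1-2\nu)q$ for the stationary probability of state 1. Substitution in the Poisson equation gives $V_\theta(x)=-Kx$ and $Q_\theta(x,u)=(u-q)-Kx$. Thus $\bar r_2=-K$.

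With the wheel, $G=q(1-q)+4/9$, so A(c) holds. Without it, $\psi_\theta=u-q$, $\bar{\mathbf r}=(1,-K)$, and $G=q(1-q)\ge e^{-|\theta|}/4$. The directions are bounded by a constant $C$ that does not depend on $\beta$, so $|y_k|\le C\beta\ln k+O(1)$. Hence A(c′) holds when $C\beta\le\sigma$.

From $\Phi_k=\frac12(\Phi_{k+1}+\mathbf p(\mathbf z_k))$ we get $\Phi_k=\sum_{t\ge0}2^{-t-1}\mathbf p(\mathbf z_{k+t})$. Therefore $N\Phi_k^i\in[1-\tau,1+\tau]$, which bounds the imbalance and gives $G_w/G\in[2/3,4/3]$. Under a fixed policy, the state two or more steps ahead is independent of the current pair. Hence
$$w_\theta(x,u)=1+\tau_N\Big(\frac{x-\pi_1}2+\frac{(1-2\nu)(u-q)}4\Big).$$
It follows that $E_\theta[w_\theta1_{\{X\ne0\}}\psi_\theta]=\pi_1\tau_N(1-2\nu)q(1-q)/4$, and (8) becomes
$$f(\theta)=\Gamma(\bar{\mathbf r})\,q(1-q)\Big(\frac{G_w}G-\frac{\pi_1}{3\nu}\Big).$$
If $q\le\nu$, then $\pi_1<2\nu$ and $f>0$. If $q\ge6\nu$, then $\pi_1>4\nu$ and $f<0$. For a lone agent, $f>0$ everywhere. Lemmas IV.1, IV.2, and III.1 give both conclusions. ∎

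Without the wheel, the critics learn $Q_\theta$ exactly. The failure arises because an action changes the influence of the agent who takes it, so the baseline no longer averages out.

### C. A parametric class of policies

The next construction also defeats the advantage actor. Its actions do not affect motion, so the mean influence is a function $w(x)$ of the state alone.

**Proposition IV.4** *Fix a position rule and an irreducible aperiodic chain on $\mathcal X$ whose $N$ independent copies satisfy Assumption B. Suppose that $w(x_+)/w(x_-)=\varrho>1$ for two states $x_\pm$, and that*
$$(\sqrt\varrho-1)(\sqrt\kappa-1)>2.\tag{9}$$
*For every $\epsilon\in(0,1)$ there is a problem with this state chain, $n=2$, and rewards in $\{0,1\}$ that satisfies Assumption A and has Fisher condition numbers at most $\kappa$, with the following property. Under Assumption C with $b=1$, both the original and the advantage actor satisfy*
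$$\limsup_k\bar\alpha(\theta_k^i)\le\epsilon,\qquad\liminf_k\|\nabla\bar\alpha(\theta_k^i)\|>0\tag{10}$$
*for all $i$, w.p.1, from every initial condition. A lone agent has $\bar\alpha(\theta_k)\to1$ w.p.1.*

*Proof:* Define the orthonormal vectors and the scalars
$$\mathbf v_1=\frac{(\sqrt\varrho,-1)}{\sqrt{\varrho+1}},\quad\mathbf v_2=\frac{(1,\sqrt\varrho)}{\sqrt{\varrho+1}},\quad\lambda=\frac{\varrho-1}{\varrho+1},\quad t^*=\frac{2\sqrt\varrho}{\varrho+1}.$$
Let $\mathbf J(t)$ be the matrix with rows $\mathbf v_1'$ and $(\lambda\mathbf v_2-t\mathbf v_1)'$. Then
$$\mathbf J\mathbf J'=\begin{pmatrix}1&-t\\-t&\lambda^2+t^2\end{pmatrix}.$$
Its determinant is constant and its trace increases for $t\ge0$, so its condition number increases too. Since $\lambda^2+t^{*2}=1$, the condition number at $t^*$ is
$$\frac{1+t^*}{1-t^*}=\Big(\frac{\sqrt\varrho+1}{\sqrt\varrho-1}\Big)^2,$$
which is less than $\kappa$ by (9). Choose $t_1>t^*$ at which it is still less than $\kappa$. Let $t(\cdot)$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $t_1$ on $[1,\infty)$.

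For $\theta=(\theta_1,\theta_2)$, define two phases by
$$(\vartheta_+,\vartheta_-)=\Big(\theta_1-\int_0^{\theta_2}t(s)\,ds\Big)\mathbf v_1+\lambda\theta_2\mathbf v_2.$$
Their gradients are the columns of $\mathbf J(t(\theta_2))$.

An action consists of a wheel and an independent coin. At $x_\pm$ the wheel has phase $3\vartheta_\pm/(2\sqrt{\pi(x_\pm)})$, and elsewhere it has phase $0$. At every state the coin shows 1 with probability $q$, where
$$\ln\frac q{1-q}=h(\theta_2-1)+\ln\frac\epsilon{1-\epsilon}$$
and $h>0$ is chosen below. The reward is the value of the coin.

With $\mathbf i=(0,1)$, we have $\bar\alpha=q$ and $\nabla\bar\alpha=hq(1-q)\mathbf i$. The expected reward is the same at all states, so $V_\theta\equiv0$ and $\bar r_3=0$. The two actors thus have the same mean direction. Given the state, the coin and the wheel have independent scores with zero mean. Setting $\mathbf D=w(x_-)\operatorname{diag}(\varrho,1)$, we get
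$$\mathbf G=\mathbf J\mathbf J'+h^2q(1-q)\mathbf i\mathbf i',\qquad\mathbf G_w=\mathbf J\mathbf D\mathbf J'+h^2q(1-q)\mathbf i\mathbf i'.$$
The phases have bounded first and second derivatives, the state chain does not depend on $\theta$, and $\mathbf G\succeq\mathbf J\mathbf J'$. So Assumption A holds.

Since $\mathbf J^{-1}\mathbf i=\mathbf v_2/\lambda$, as $h\to0$ we have, uniformly in $\theta$,
$$\mathbf i'\mathbf G_w\mathbf G^{-1}\mathbf i\ \to\ \mathbf i'\mathbf J\mathbf D\mathbf J^{-1}\mathbf i=\frac{(\lambda\mathbf v_2-t\mathbf v_1)'\mathbf D\mathbf v_2}\lambda=w(x_-)\sqrt\varrho\,\big(t^*-t(\theta_2)\big).$$
Fix $h$ so small that $\mathbf G$ always has condition number at most $\kappa$, and that $\mathbf i'\mathbf G_w\mathbf G^{-1}\mathbf i$ is positive for $\theta_2\le0$ and negative for $\theta_2\ge1$.

The second coordinate of (8) is
$$f_2=\Gamma(\bar{\mathbf r})\,hq(1-q)\,\mathbf i'\mathbf G_w\mathbf G^{-1}\mathbf i,$$
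and it depends only on $\theta_2$. By Lemmas IV.1, IV.2, and III.1, all limit points of the second coordinate of $\theta_k^i$ lie in $[0,1]$. There $q\le\epsilon$ and $q(1-q)$ is bounded away from zero, which proves (10). For a lone agent $f_2>0$ everywhere, so the second coordinate tends to $+\infty$ and $q\to1$. ∎

In this example $E_\theta[wQ_\theta\psi_\theta]=\nabla\bar\alpha$. The weights alone therefore do not bias the gradient, and neither does the critic alone. The bias comes from combining them.

### D. Necessity of the conditions

**Theorem IV.5 (Exact Thresholds)** *Fix $N\ge2$ and $\rho,\kappa\ge1$. Consider all instances that satisfy Assumptions A–C with imbalance at most $\rho$ and Fisher condition numbers at most $\kappa$. The original actor satisfies (6) on all of them if and only if $\rho=1$. The advantage actor does so if and only if*
$$(\sqrt\rho-1)(\sqrt\kappa-1)\le2.$$
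*The counterexamples use position rules under which all agents communicate at every step.*

*Proof:* Sufficiency is Theorem III.4. For the original actor with $\rho>1$, use Proposition IV.3 with the wheel and a small $\tau$. There $n=1$, so the condition number is 1.

For the advantage actor, suppose that the inequality fails, and let $\tau=(\rho-1)/(\rho+1)$. Let the states $0,+,-$ be their own positions and be drawn independently at each step with probabilities $1-2\nu,\nu,\nu$. Take $\mathbf W(\mathbf z)=\mathbf e\,\mathbf p(\mathbf z)'$, where $\mathbf p$ is uniform unless exactly one agent is away from $0$. In that case this agent receives $(1\pm\tau)/N$ according to its state, and the others share the remainder equally.

Then $\Phi_k=\mathbf p(\mathbf z_k)$ has entries in $[(1-\tau)/N,(1+\tau)/N]$, so the imbalance is at most $\rho$. Moreover, $w(\pm)=1\pm\tau(1-2\nu)^{N-1}$. As $\nu\to0$, the ratio $w(+)/w(-)$ tends to $\rho$. So (9) holds for small $\nu$, and Proposition IV.4 applies. ∎

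The rules in this proof were chosen to cause failure. The next theorem treats every given rule.

**Theorem IV.6 (Characterization of Position Rules)** *Let $\mathbf W$ be a position rule, and use the original or the advantage actor.*

*(a) If every $\mathbf W(\mathbf z)$ is doubly stochastic, then (6) holds whenever Assumptions A–C hold.*

*(b) Otherwise, for every $\epsilon\in(0,1)$ there is a problem with $n=2$ and rewards in $\{0,1\}$, satisfying Assumptions A and B, with the following property. Under Assumption C with $b=1$, (10) holds w.p.1 from every initial condition, whereas a lone agent has $\bar\alpha(\theta_k)\to1$ w.p.1.*

*Proof:* Part (a) is Theorem III.4 with $\rho=1$. For (b), it suffices to find an irreducible aperiodic chain that satisfies Assumption B and has nonconstant $w$. Proposition IV.4 then applies with $\kappa$ large.

Let $\mathbf d(\mathbf z)=\mathbf W(\mathbf z)'\mathbf e-\mathbf e$ be the vector of column sum excesses, and fix a position $o$. Among the configurations with $\mathbf d\neq\mathbf 0$, choose one with the least number $m$ of agents away from $o$. The excesses sum to zero, and the agents at $o$ have equal excesses. So some agent away from $o$ has a nonzero excess. Call it agent 1, and let $z_1$ be its position.

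Consider the polynomial in the variables $(p_z)_{z\ne o}$ given by
$$R(\mathbf p)=\sum_{z_2,\dots,z_m\ne o}p_{z_2}\cdots p_{z_m}\,d_1(z_1,z_2,\dots,z_m,o,\dots,o).$$
The function $d_1$ is symmetric in the positions of the other agents, so terms with the same monomial cannot cancel. Thus $R$ is not the zero polynomial. Fix a positive $\mathbf p$ with $R(\mathbf p)\ne0$.

The chain has states $0,1,\dots,N$, all at position $o$, and one state $[z]$ at each position $z\ne o$. From $0$ it moves to $[z]$ with probability $\nu p_z$, where $\nu>0$ is small, and otherwise it stays. From $[z]$ it passes through $1,\dots,N$ and returns to $0$. This chain is irreducible and aperiodic, with $\pi([z])=\nu p_z+O(\nu^2)$.

Each agent is away from $o$ at most once in any $N+1$ consecutive steps. At one of these steps, therefore, all agents are at $o$ and the weight matrix is positive. So Assumption B holds, with constants that do not depend on $\nu$.

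Telescoping the products in (3) gives
$$N\Phi_0'-\mathbf e'=\mathbf d(\mathbf z_0)'+\sum_{t\ge1}\mathbf d(\mathbf z_t)'\mathbf A_{t-1}\cdots\mathbf A_0.$$
Since $\mathbf d'\mathbf e=0$, the $t$th term is $O(\omega^t)$. It vanishes unless at least $m$ agents are away at time $t$. For $t\ge1$ this event has probability $O(\nu^m)$, uniformly in $t$ and in the initial states. Conditioning on $X_0^1=[z_1]$, we obtain
$$w([z_1])=1+\binom{N-1}{m-1}R(\mathbf p)\,\nu^{m-1}+O(\nu^m).$$
For small $\nu$ this differs from 1. Since $w$ has mean 1, it is not constant. ∎

### E. Equal-neighbor weights

Under the *equal-neighbor rule* with radius $\delta$, each agent takes the plain average over all agents within distance $\delta$, including itself.

**Corollary IV.7** *Let $\mathcal S$ be a rectangular grid of unit spacing, and let $1\le\delta<\operatorname{diam}\mathcal S$. For every $N\ge3$, the equal-neighbor rule falls under Theorem IV.6(b). Moreover, for every $\kappa>1$ and*
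$$N\ge4\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^4,$$
*the counterexample can be taken to have three states and Fisher condition numbers at most $\kappa$.*

*Proof:* The graph that joins positions within range is connected and not complete. So there are positions $z_1,z_2,z_3$ such that $z_2$ is within range of the other two, while $z_1$ and $z_3$ are out of range of each other. Suppose one agent is at $z_3$, $Y$ agents are at $z_2$, and the rest are at $z_1$. The column sum of the first agent is then
$$\frac1{Y+1}+\frac YN.\tag{11}$$
For $Y=1$ and $N\ge3$ this is less than 1, which proves the first claim.

For the second claim, take these three positions as the states, with any one of them distinguished, and let $s=N^{-1/2}$. From $z_3$ the chain moves to $z_2$. From $z_2$ it moves to $z_3$ with probability $\nu$. In all remaining cases it moves to $z_2$ with probability $s$ and to $z_1$ otherwise. If two agents are out of range, one of them is at $z_2$ one step later. So Assumption B holds with $B=2$.

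Condition on agent 1 being at $z_3$ at time 0. With probability $1-O(\nu)$, no other agent is there at time 0 or 1. In that case $\mathbf A_1=\mathbf e\mathbf e'/N$, and $N\Phi_0^1$ equals (11). As $\nu\to0$, the law of $Y$ tends to the binomial law with parameters $N-1$ and $s$. Hence
$$w(z_3)\to\frac{1-(1-s)^N}{Ns}+\frac{(N-1)s}N<\frac2{\sqrt N}.$$
Some state has $w\ge1$, so for small $\nu$ we obtain a ratio $\varrho>\sqrt N/2$. The bound on $N$ now gives (9), and Proposition IV.4 applies. ∎

For 16 agents, the team size simulated in [1], $\kappa=34$ suffices. These are worst-case problems, and we make no claim about the particular reward collection instance studied there.

## V. CONCLUSIONS

Under Assumptions A–C, we found exactly when the D-AC guarantee survives weights that depend on the agents' samples. The original actor tolerates no imbalance, and a position rule preserves its guarantee on all problems only if the rule is doubly stochastic at every configuration. The advantage actor tolerates imbalance precisely up to $(\sqrt\rho-1)(\sqrt\kappa-1)=2$. The natural actor satisfies the guarantee for all admissible weights, using the same critic and the same messages. Our sufficient conditions do not cover delays, agent-specific stepsizes, coordinate-dependent weights, or TD($\lambda$) critics with $\lambda<1$, all of which [1] allows.
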